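# Reduced Decision Diagrams in Output-Linear Time for Few Inequalities and Most Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reduced decision diagram of one linear inequality can be built in *output-linear* time, meaning its size times a polynomial in the input length. For two inequalities, not even output-polynomial time is possible unless P = NP. We show that this obstacle is confined to exceptional right-hand sides. Our results hold for any given variable order and any fixed number of inequalities with additively separable integer left-hand sides. More generally, they hold whenever a bounded number of inequalities straddles each layer. First, we show that one more inequality can always be added to the diagram of such a system in time linear in the sizes of the old and new diagrams, up to a polynomial factor. Second, we give a deterministic algorithm that builds the reduced diagram from scratch. It takes output-linear time with high probability if all right-hand sides but one are independently perturbed by an inverse-polynomial fraction of their range. Third, in the same setting, preprocessing that is linear in the size of the smallest *nondeterministic* diagram yields an exact polynomial-time equivalence test, so that the search never branches on two equivalent nodes. Finally, under the Exponential Time Hypothesis, the degree of the polynomial overhead must grow linearly with the number of inequalities, as ours does.

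**Keywords:** Branch-and-Bound · Decision Diagrams · Integer Programming · Output-Sensitive Algorithms · Smoothed Analysis.

## 1 Introduction

Users of integer programming often need more than one optimal solution. Alternatives have to be compared, counted, or ranked again after the objective changes, and decision diagrams are a standard way to store them [6, 18]. The *reduced* diagram is what remains of the enumeration tree once nodes with the same feasible completions are merged. Since the tree can be exponentially larger than the diagram, we want to recognize such equivalent nodes before branching on them.

For one inequality, this problem is solved. The right-hand side (RHS) values that give a node the same completions form an interval, and a depth-first search can compute these intervals as it backtracks [1, 2, 4]. Every node of the reduced diagram is then explored once.

Serra [17] explained why intervals do not suffice for multiple inequalities: an assignment admitted by relaxing one inequality may still be excluded by another. He showed that a node is nevertheless characterized by its *lower ends*, the smallest RHS values that preserve its completions. However, the search learns these values only after exploring the node. His sufficient condition for equivalence requires preprocessing that is exponential in the number of unassigned variables, and he asked for conditions that would reach much larger problems.

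In this paper, we address the underlying question: can the reduced diagram of multiple inequalities be constructed at a cost proportional to its size?

### 1.1 Contribution

Fix the variable order and suppose that at most a constant number of inequalities involve variables on both sides of any layer. Left-hand sides (LHS) are arbitrary additively separable integer functions, with values written in binary. The following running times omit a factor polynomial in the input length.

First, one inequality can be added to the diagram of the others in time linear in the input and output diagrams (Theorem 1). This holds for every instance.

Second, the reduced diagram can be built from scratch in time linear in its size, with high probability, if every RHS but one is perturbed by an inverse-polynomial fraction of its range (Theorem 3). The LHS is not perturbed, and the diagram is exact for the RHS received. With one inequality, nothing is perturbed and we recover the known guarantee. Leaving two RHS values unperturbed makes the problem intractable (Theorem 2).

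Third, both algorithms compute the lower ends of any search node *before* it is explored. In their preprocessing time, the size of the reduced diagram is replaced by that of the smallest nondeterministic diagram, which can be much smaller.

## 2 Decision Diagrams

We consider variables $x_1,\dots,x_n$, in this order, with explicitly listed domains of at most $d$ values. Let $F=F(b)$ be the solution set of

$$f^i(x)=f^i_1(x_1)+\dots+f^i_n(x_n)\le b_i,\qquad i=1,\dots,m. \tag{1}$$

Each term is given by a table of integers. After moving constants to the RHS and removing constant inequalities, every term has minimum 0 and the *range* $R_i=\max_x f^i(x)$ is positive. Let $L$ be the least integer with $R_i<2^L$ for all $i$, and put

$$\ell=n+m+d+L .$$

Algorithms receive only the integer parts of the $b_i$. They stop if one is negative and otherwise cap each at $R_i$. Hence they work with integers $0\le b_i<2^L$.

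An inequality is *open* at layer $k$ if it has a nonzero term among the first $k$ variables and another among the last $n-k$. Let $w\ge1$ bound the number of open inequalities at every layer. We can always take $w=m$.

A *prefix* $p$ assigns the first $k$ variables for some $k$, and a *completion* $y$ assigns the rest. We write $f^i(p)$ and $f^i(y)$ for the partial sums, and $S(p)=\{y:(p,y)\in F\}$. Prefixes $p,p'$ of equal length are *equivalent* if $S(p)=S(p')$.

A *diagram* is a directed graph with layers $0,\dots,n$, a single root in layer 0, and a single terminal in layer $n$. Each arc goes from some layer $k-1$ to layer $k$ and is labeled with a value of $x_k$. The diagram represents the assignments spelled by its root–terminal paths. Every node lies on such a path, except that the root alone represents the empty set. We write $\|H\|$ for the number of nodes and arcs of a diagram $H$.

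Diagrams may be *nondeterministic*, in that several arcs leaving a node may have the same label. A diagram is *unambiguous* if no assignment has two paths. The *reduced diagram* is deterministic and has one node for each nonempty set $S(p)$ in each layer. We denote its number of nodes by $N(F)$, and the least number of nodes in any diagram for $F$ by $N^*(F)$. Thus $1\le N^*(F)\le N(F)$.

The following example shows the cost of treating inequalities separately. Let $P,Q,Y$ be $k$-bit integers, read in that order from their most significant bits, and consider

$$P+Y\le b_1,\qquad Q+Y\le b_2,\qquad 2^{k-1}\le b_1,b_2<2^k .$$

Each inequality has a reduced diagram with $O(k2^k)$ nodes. So does their conjunction. While $Q$ is being read, either one residual RHS is redundant or the first determines the second, and afterwards only the smaller one matters. Yet at least $4^{k-1}$ pairs of single-inequality states are reached. A search that identifies nodes by such pairs therefore takes nearly quadratic time for all these RHS values.

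If instead a final binary variable selects which inequality is enforced, all those pairs become inequivalent and $N\ge4^{k-1}$. Guessing that variable in advance still gives $N^*=O(k2^k)$.

## 3 Related Work

Even one inequality can require a superpolynomial diagram in every variable order [12], and nondeterminism does not avoid this [8]. It is therefore natural to compare the construction time with the output size. Behle [4] and Abío et al. [1] obtained output-sensitive algorithms for one inequality. These were extended to integer domains [2] and to separable functions [17]. Minato et al. [15] apply interval memoization to a cost constraint imposed on a given diagram.

For multiple inequalities, one line of work detects constraints that have become redundant [3, 18]. Another bounds the size of the diagram through the structure of the constraint matrix [11]. A third builds a diagram for each inequality and takes their conjunction [4, 7], at a cost bounded by the product of their sizes. Bryant [7] suggested that his conjunction algorithm might be linear in the sizes of its operands and result, which Yoshinaka et al. [21] disproved. Theorem 1 attains a bound of that form by a different algorithm, for bounded $w$ and up to a polynomial factor.

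We borrow several ideas. Rounding coefficients to shrink a dynamic program goes back to approximation schemes for knapsack problems [13] and is also central to approximate counting [9]. Our use of finer scales closer to the boundary follows Whitney's decomposition [20]. In Section 6, we analyze diagrams that may contain certain infeasible assignments, in the spirit of sound diagrams [10, 18].

Our probabilistic model is a form of smoothed analysis [19], and the guarantee is a tail bound like those of Beier and Vöcking [5]. They use adaptive rounding to find an optimal solution under random coefficients. Here the coefficients are arbitrary and every solution must be represented.

## 4 Prior Results

We need two known facts, which we prove in the form used below. If $S(p)\neq\emptyset$, the *lower ends* of $p$ are

$$\beta_i(p)=\max\{f^i(y):y\in S(p)\},\qquad i=1,\dots,m .$$

**Lemma 1 (Serra [17]).** *Two prefixes of equal length that have feasible completions are equivalent if and only if their lower ends coincide.*

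*Proof.* The set $S(p)$ determines the lower ends. Conversely, $\beta_i(p)\le b_i-f^i(p)$ implies that $S(p)=\{y:f^i(y)\le\beta_i(p)\text{ for all }i\}$. □

For a node $v$ of a diagram, we similarly let $\beta_i(v)$ be the maximum of $f^i(y)$ over the completions spelled from $v$. These values are found by longest-path computations.

The second fact is the interval method. Let $C$ be a diagram and $g(x)\le h$ an inequality as in (1). An arc into layer $k$ with label $a$ has *weight* $g_k(a)$. Let $A(u,\rho)$ be the set of paths from node $u$ to the terminal of weight at most $\rho$. A *class* is a pair

$$\bigl(u,\;A(u,h-g(p))\bigr)$$

in which the prefix $p$ reaches $u$ and the set of paths is nonempty.

**Lemma 2 (after [1, 4, 15]).** *Suppose that $C$ has out-degree at most $\Delta$ and that there are $M$ classes. In time $(\|C\|+M)\Delta\,\ell^{O(1)}$, we can construct a diagram $E$ with at most $\max\{1,M\}$ nodes and out-degree at most $\Delta$. Its root–terminal paths correspond bijectively, preserving labels, to those of $C$ with weight at most $h$. No prefix reaches more nodes in $E$ than in $C$.*

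*Proof.* Let $J(u,\rho)$ be the interval of integers $\rho'$ with $A(u,\rho')=A(u,\rho)$. At the terminal, it is $[0,\infty)$ or $(-\infty,0)$. At any other node,

$$J(u,\rho)=\bigcap_{e=(u,u')}\bigl(J(u',\rho-\omega_e)+\omega_e\bigr), \tag{2}$$

where $\omega_e$ is the weight of arc $e$.

Evaluate (2) depth-first from the root with $\rho=h$. Store the intervals found at each node in a search tree, and return immediately whenever $\rho$ lies in a stored interval. Every call has $\rho=h-g(p)$ for some prefix $p$ reaching $u$. Hence we expand each class at most once, and at most one pair with an empty path set per node.

The expanded classes and the arcs between them form $E$. By induction from the terminal, the paths from a class $(u,A)$ correspond to the paths in $A$. By (2), a prefix $p$ can reach a class at $u$ only if it reaches $u$ in $C$ and the interval of the class contains $h-g(p)$. There is at most one such class for each $u$. □

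In general, $M$ can be much larger than the reduced output, since many nodes of $C$ may become equivalent under the new inequality. The example in Section 2 is such a case.

## 5 The Case of One More Inequality

In this section, $G$ is the solution set of the first $m-1$ inequalities of (1), which we call the *old* inequalities.

We begin with the intuition. A solution with slack $\sigma$ stays feasible when all terms are rounded up to multiples of about $\sigma/n$. Suppose that this solution passes through a node $v$ of some exact diagram. The lower end of $v$ is then within $\sigma$ of the residual RHS, so $v$ determines the rounded partial sum up to $O(n)$ possibilities. If we represent each solution at its own precision, we can thus charge the resulting states to the nodes of *any* exact diagram. We use the input diagram to list those states, and the still unknown output diagram to bound the work of the interval method.

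**Theorem 1.** *Given system (1) and any diagram $H$ for $G$, a deterministic algorithm constructs a diagram $E$ for $F$ in time*

$$\bigl(\|H\|+N^*(F)\bigr)\,\ell^{O(w)}$$

*such that the following holds:*

* *(a) $E$ is unambiguous and $\|E\|\le N^*(F)\,\ell^{O(w)}$.*
* *(b) For any prefix $p$, we can compute its lower ends, or determine that $S(p)=\emptyset$, in time $\ell^{O(w)}$.*
* *(c) We can generate the reduced diagram of $F$ in additional time $N(F)\,\ell^{O(w)}$, branching once on each of its nonterminal nodes and on no other node.*

We split the proof into three lemmas. For an old inequality $i$ and $s=0,\dots,L+1$, define

$$f^{i,s}(x)=\sum_{k=1}^n 2^s\left\lceil f^i_k(x_k)/2^s\right\rceil .$$

These values are nondecreasing in $s$, with $f^{i,0}=f^i$ and $0\le f^{i,s}-f^i\le n2^s$. Passing from $s$ to $s+1$ increases each term by either 0 or $2^s$. The same properties hold for partial sums.

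**Definition 1 (Scale).** *The scale of $x\in G$ in an old inequality $i$ is the largest $s\in\{0,\dots,L\}$ such that $f^{i,s}(x)\le b_i$.*

We define a layered graph that guesses and verifies the scales. A node in layer $k$ consists of one triple $(s,z,z')$ for each old inequality open at that layer. Here $s\in\{0,\dots,L\}$, the number $z$ is a multiple of $2^s$, and $z'-z\in\{0,2^s,\dots,n2^s\}$. The numbers $z$ and $z'$ record the partial sums of $f^{i,s}$ and $f^{i,s+1}$. An arc assigning a value to $x_k$ acts as follows:

1. Every old inequality whose first nonzero term is the $k$-th starts with $(s,0,0)$, for any choice of $s$.
2. Every triple adds the two rounded $k$-th terms of its inequality to $z$ and $z'$.
3. Every old inequality $i$ whose last nonzero term is the $k$-th must satisfy $z\le b_i$, and also $b_i<z'$ unless $s=L$. Its triple is then dropped. If a test fails, the arc does not exist.

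The *rounding diagram* $C$ consists of the nodes and arcs on root–terminal paths of this graph.

**Lemma 3.** *The diagram $C$ represents $G$ unambiguously. Its out-degree is at most $d(L+1)^w$, and each prefix reaches at most $(L+1)^w$ of its nodes.*

*Proof.* Since $f^{i,s}(x)$ is nondecreasing in $s$, the test in step 3 succeeds exactly when $x$ satisfies inequality $i$ and $s$ is the largest index at most $L$ with $f^{i,s}(x)\le b_i$. Hence each $x\in G$ has exactly one path, and other assignments have none.

An inequality with a single nonzero term admits at most one choice of $s$ for each arc label, and can be tested directly. An arc is therefore determined by its tail, its label, and the scales at its head. A node reached by a given prefix is determined by its at most $w$ scales. □

We next compare $C$ with other diagrams.

**Definition 2 (Near node).** *A node $u$ of the layered graph is near a node $v$ in the same layer of another diagram if, for every open old inequality $i$, its triple $(s,z,z')$ in $u$ satisfies*

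$$|b_i-\beta_i(v)-z|\le 2n2^s .$$

Given $v$, each triple has $L+1$ choices for $s$, at most $4n+1$ for $z$, and $n+1$ for $z'$. The number of nodes near $v$ is thus at most

$$\Lambda=\bigl((L+1)(4n+1)(n+1)\bigr)^w=\ell^{O(w)} .$$

**Lemma 4.** *Let $H'$ represent a subset of $G$. If an assignment has a path through $u$ in $C$ and a path through $v$ in the same layer of $H'$, then $u$ is near $v$.*

*Proof.* Split the assignment at that layer as $x=(p,y)$. Let $(s,z,z')$ be the triple of an open old inequality $i$ in $u$. Then $s$ is the scale of $x$. If $s<L$, we have $b_i<f^{i,s+1}(x)\le f^i(x)+2n2^s$. If $s=L$, we have $b_i<2^s$. In both cases,

$$b_i-f^i(x)\le 2n2^s .$$

The completion $y$ is spelled from $v$, and every completion spelled from $v$ extends $p$ to a member of $G$. Consequently,

$$f^i(y)\le\beta_i(v)\le b_i-f^i(p).$$

Combining these inequalities places $b_i-\beta_i(v)$ in the interval $[f^i(p),\,f^i(p)+2n2^s]$. That interval also contains $z=f^{i,s}(p)$. □

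**Lemma 5.** *The diagram $C$ has at most $\Lambda N^*(F)$ classes with respect to the new inequality $f^m(x)\le b_m$.*

*Proof.* Let $H^*$ be a diagram for $F$ with $N^*(F)$ nodes. For each class $(u,A)$, choose a prefix $p$ defining it, and let $y$ be spelled by a heaviest path in $A$. Then $(p,y)\in F$. Choose a path for this assignment in $H^*$, and let $v$ be its node in the layer of $u$. By Lemma 4, $u$ is near $v$. It remains to show that different classes give different pairs $(u,v)$.

Suppose, for contradiction, that distinct classes $(u,A)$ and $(u,A')$ give the same node $v$ through assignments $(p,y)$ and $(p',y')$. The two path sets are nested, so assume that $A\subsetneq A'$. A heaviest path of $A'$ is not in $A$, and hence

$$f^m(p)+f^m(y')>b_m .$$

However, $p$ reaches $v$ in $H^*$ and $y'$ is spelled from $v$. Thus $(p,y')\in F$, a contradiction. □

*Proof (Theorem 1).* If $G$ is empty, so is $F$. Otherwise, compute the lower ends of all nodes of $H$ and list the nodes near them. By Lemma 4, this list of at most $\Lambda\|H\|$ nodes contains every node of $C$. Generate the arcs between listed nodes and delete everything that is not on a root–terminal path. This produces $C$ in time $\|H\|\ell^{O(w)}$.

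Apply Lemma 2 to $C$ and the new inequality, obtaining $E$. Lemmas 3 and 5 give the running time and part (a). Within the same time, compute the lower ends of all nodes of $E$.

For part (b), follow $p$ through $E$. At most $(L+1)^w$ nodes are reached in each layer. The set $S(p)$ is the union of the completions spelled from the nodes reached at the end. It is empty if there are no such nodes. Otherwise, $\beta_i(p)$ is the maximum of $\beta_i(v)$ over them.

For part (c), proceed layer by layer, keeping one prefix for each vector of lower ends. Extend each kept prefix by every value of the next variable, and apply part (b) to the extensions. Discard those without completions and merge those with equal lower ends. Equivalent prefixes have equivalent extensions, so Lemma 1 shows that the result is the reduced diagram. □

Because $E$ is unambiguous, dynamic programming on it also counts the solutions and optimizes any additively separable objective. Neither task requires the reduced diagram.

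## 6 The Case of Multiple Inequalities

Repeated use of Theorem 1 builds the diagram of (1) at a cost proportional to the total size of the intermediate diagrams. These can be exponentially larger than the final one. We first show that some assumption is needed to overcome this, and then that the following one suffices.

**Definition 3 (Smooth RHS).** *For $\phi\ge1$, a random real value $b_i$ is $\phi$-smooth if it has a density bounded by $\phi/R_i$.*

For example, $b_i$ may be uniform on any interval of length $R_i/\phi$. An inequality with $R_i\le\phi$ needs no actual perturbation, since adding a uniform number from $[0,1)$ to an integer RHS changes nothing. Cardinality constraints and similar structural constraints are covered in this way, although they count toward $w$.

### 6.1 Necessary Conditions

The reductions below use standard techniques. They show that we cannot exempt two inequalities from perturbation, and that the exponent of $\phi$ must be linear in $w$.

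**Theorem 2.**

* *(a) Unless P = NP, no algorithm constructs the reduced diagram of every system of two linear inequalities in time polynomial in $\ell$ and $N(F)$. This holds even for binary variables and nonnegative coefficients.*
* *(b) Under the Exponential Time Hypothesis, there is a $\delta>0$ with the following property. For no fixed even $m$ does a deterministic algorithm construct the reduced diagram in time $(\ell N(F))^{O(1)}\phi^{\delta m}$, with probability at least $1/2$, for all systems of $m$ inequalities with independent $\phi$-smooth RHS values.*

*Proof.* For part (a), take a subset-sum instance with positive integers $a_1,\dots,a_n$ and target $T>0$. Put $B=1+T+\sum_j a_j$. For each $k=1,\dots,n$, consider

$$\sum_j(B+a_j)x_j\le Bk+T,\qquad \sum_j(B-a_j)x_j\le Bk-T .$$

Assignments with fewer than $k$ ones are feasible, and those with more are infeasible. An assignment with exactly $k$ ones is feasible if and only if $\sum_j a_jx_j=T$. If there is no such assignment, the reduced diagram has at most $(n+1)^2$ nodes. Run the supposed algorithm for the time allowed for that size. A subset of size $k$ with sum $T$ exists exactly when the algorithm overruns or its diagram has a path with $k$ ones.

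For part (b), we use one-in-three satisfiability. By the sparsification lemma [14] and the usual clause-by-clause reduction [16], the hypothesis gives a constant $c>0$ such that instances with $t$ clauses cannot be decided in time $2^{ct}t^{O(1)}$.

Each clause is an equation requiring a sum of three literals to equal 1. Split the clauses into $m/2$ groups of at most $\lceil2t/m\rceil$. Combining each group with multipliers $1,4,16,\dots$ gives one equivalent equation, of range less than $\phi=4^{\lceil2t/m\rceil}$. Write each equation as two inequalities and add an independent uniform number from $[0,1)$ to each RHS. These values are $\phi$-smooth, and their integer parts are unchanged.

Unsatisfiable instances have $N(F)=1$. Running the supposed algorithm with a time limit therefore decides satisfiability in time $t^{O(1)}\phi^{\delta m}=2^{4\delta t}t^{O(1)}$. We may take $\delta=c/4$. □

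### 6.2 A Sufficient Condition

We now state the main result.

**Theorem 3.** *There is a deterministic algorithm, correct on every input, with the following guarantee. Let the LHS functions in (1) and the value $b_1$ be arbitrary, and let $b_2,\dots,b_m$ be independent and $\phi$-smooth. For every $\eta\in(0,1)$, with probability at least $1-\eta$, the algorithm constructs a diagram for $F=F(b)$ with properties (a)–(c) of Theorem 1 in time*

$$N^*(F)\,(\ell\phi/\eta)^{O(w)},$$

*and hence constructs the reduced diagram in time*

$$N(F)\,(\ell\phi/\eta)^{O(w)} .$$

*The algorithm does not need to know $\phi$, $\eta$, or the distributions.*

The idea is to impose coarse copies of the inequalities before any exact one. Each later intermediate system is then only a slight relaxation of the final system.

For a positive integer $q$, the *coarse copy* of inequality $i\ge2$ is

$$\sum_{k=1}^n\left\lfloor\frac{nq\,f^i_k(x_k)}{R_i}\right\rfloor\le\left\lfloor\frac{nq\,b_i}{R_i}\right\rfloor , \tag{3}$$

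where $b_i$ is the integer used by the algorithm. It is implied by inequality $i$. Since each term loses less than 1 in rounding, it implies in turn that $f^i(x)\le b_i+R_i/q$.

The partial sums in (3) lie in $\{0,\dots,nq\}$, and a coarse copy is open only where its original is. Recording the open partial sums thus gives a diagram with at most $(nq+1)^w$ nodes per layer for any set of coarse copies.

Let $X$ be the solution set of all the coarse copies. For $j=1,\dots,m$, define

$$G_j=\{x\in X: f^i(x)\le b_i\text{ for }i=1,\dots,j\}.$$

Note that $G_m=F$. We want to compare $N^*(G_j)$ with $N^*(F)$. The size of a diagram is not monotone in the RHS, so we use a related quantity that is.

**Definition 4 (Separating size).** *For $c\in\mathbb R^m$, let $\nu_j(c)$ be the least number of nodes in a diagram representing some set $Z$ with*

$$F(c)\subseteq Z\subseteq\{x:f^i(x)\le c_i\text{ for }i=1,\dots,j\}.$$

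Choosing $Z=F(c)$ gives

$$1\le\nu_j(c)\le N^*(F(c))\le(n+1)d^n\le 2^{\ell^2}. \tag{4}$$

For $i>j$, increasing $c_i$ enlarges the set that $Z$ must contain and leaves the set containing $Z$ unchanged. Hence $\nu_j$ is nondecreasing in each such coordinate.

Let $b^{(j)}$ be obtained from $b$ by adding $R_i/q$ to every coordinate $i>j$.

**Lemma 6.** *For every $b$ and $j$, we have $N^*(G_j)\le(nq+1)^w\,\nu_j(b^{(j)})$.*

*Proof.* Let $Z$ attain $\nu_j(b^{(j)})$. The implication following (3) gives $G_j\subseteq F(b^{(j)})\subseteq Z$. Every member of $Z$ satisfies the first $j$ original inequalities. Consequently, $G_j=X\cap Z$. The layerwise product of the diagrams for $X$ and $Z$ represents this intersection within the stated size. □

**Lemma 7.** *Under the assumptions of Theorem 3, with probability at least $1-\phi\ell^4/q$, we have $\nu_j(b^{(j)})\le2N^*(F(b))$ for every $j$.*

*Proof.* Fix $j$ and $i>j$. With all other coordinates fixed, let $\psi(t)$ be $\log_2\nu_j$ as a function of coordinate $i$. This function is nondecreasing and, by (4), takes values in $[0,\ell^2]$. Therefore,

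$$\int_{-\infty}^{\infty}\bigl(\psi(t+R_i/q)-\psi(t)\bigr)\,dt\le\frac{R_i}{q}\,\ell^2 .$$

The density of $b_i$ is at most $\phi/R_i$. Thus raising $b_i$ by $R_i/q$ increases $\log_2\nu_j$ by at most $\phi\ell^2/q$ in expectation.

Pass from $b$ to $b^{(j)}$ by raising one coordinate at a time. At each step, the other coordinates are independent of the one being raised. Summing gives

$$\mathbb E\bigl[\log_2\nu_j(b^{(j)})-\log_2\nu_j(b)\bigr]\le m\phi\ell^2/q .$$

The difference is nonnegative, so Markov's inequality bounds the probability that it exceeds 1 by the same quantity. Whenever it is at most 1, (4) yields

$$\nu_j(b^{(j)})\le2\nu_j(b)\le2N^*(F(b)).$$

A union bound over $j$ completes the proof, since $m^2\le\ell^2$. □

*Proof (Theorem 3).* For a given $q$, start with the diagram of all assignments, which has one node per layer. Use Theorem 1 to add the coarse copies one at a time, skipping constant ones, and then to add the original inequalities in the order $1,\dots,m$. Each output $E$ is the input of the next step. The last output represents $F$ and has properties (a)–(c).

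The algorithm interleaves the runs for $q=1,2,4,\dots,2^L$ and stops when one finishes. This costs a factor $O(L)$ over the fastest run.

Every system encountered has at most $2m$ inequalities, of which at most $2w$ are open at any layer. Its numbers have $O(L+\log n)$ bits. By Theorem 1, including its size bound (a), the time for one run is at most $\ell^{O(w)}$ times the sum of $N^*$ over these systems. That is at most

$$\ell^{O(w)}\Bigl((nq+1)^w+\sum_{j=1}^mN^*(G_j)\Bigr). \tag{5}$$

Let $q^*$ be the least power of two that is at least $\phi\ell^4/\eta$. If $q^*\le2^L$, consider the run with $q=q^*$. By Lemmas 6 and 7, with probability at least $1-\eta$,

$$N^*(G_j)\le2(nq^*+1)^wN^*(F)\qquad\text{for all }j.$$

Substituting in (5) gives the first time bound.

If $q^*>2^L$, consider the run with $q=2^L$. Now $R_i/q<1$, so integrality makes each coarse copy equivalent to its original. Hence $G_j=F$ for every $j$, and (5) gives the same bound because $q<q^*$.

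The second time bound follows from Theorem 1(c) and $N^*(F)\le N(F)$. □

We close with two applications. The first concerns the enumeration of near-optimal solutions. It perturbs nothing in the optimization problem itself.

**Corollary 1 (Near-optimal solutions).** *Consider minimizing an additively separable integer objective of range $R$ subject to one inequality as in (1). Let $0<\varepsilon\le1$, and draw a cutoff uniformly from any interval of length $\varepsilon R$. With probability at least $1-\eta$, the reduced diagram of the feasible solutions whose value is at most the cutoff is constructed in time $N\,(\ell/(\varepsilon\eta))^{O(1)}$, where $N$ is its size.*

*Proof.* Apply Theorem 3 with the constraint first, the cutoff second, and $\phi=1/\varepsilon$. □

**Corollary 2 (Multidimensional knapsack).** *Consider $m$ linear inequalities on binary variables with nonnegative integer coefficients and positive integer nominal capacities $\bar b_i$. Let $0<\varepsilon\le1$. Keep one capacity and draw the others independently and uniformly from $[\bar b_i,(1+\varepsilon)\bar b_i]$. With probability at least $1-\eta$, the reduced diagram is constructed in time $N(F)\,(\ell/(\varepsilon\eta))^{O(m)}$.*

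*Proof.* Capping the coefficients of inequality $i$ at $3\bar b_i$ preserves the solutions and gives $R_i\le3n\bar b_i$. Apply Theorem 3 with $\phi=3n/\varepsilon$. □

## 7 Conclusion

This paper extended the output-linear construction of reduced decision diagrams beyond one inequality, to systems with a bounded number of open inequalities per layer and to most right-hand sides.

Our first contribution holds in the worst case. Representing each solution at the precision given by its slack lets us add an inequality at a cost linear in the input and output diagrams. It also makes the lower ends of every search node available before branching.

Our second contribution controls the intermediate diagrams. Once coarse copies are imposed, they exceed the final diagram by only a polynomial factor with high probability, provided that all RHS values but one are smooth. Under standard complexity assumptions, a second RHS cannot be exempted and the exponent $O(w)$ cannot be improved beyond a constant factor.

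These results are theoretical. We have not implemented the algorithms, and their polynomial overhead is substantial. Whether a few well-chosen scales capture most of the benefit inside a solver is a question for future work. Another is whether similar bounds hold for arbitrary Boolean combinations of a few inequalities.
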